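# The Minimal Penalty for Wavelet Model Selection in Poisson Regression

Claude

*Autonomous unpublished manuscript*

Running title: Minimal penalties in Poisson regression

**Abstract**

We estimate the log-mean $f$ of $n$ Poisson variables by maximum likelihood on wavelet models, with a penalty $\kappa D_m/n$, and ask how large $\kappa$ must be when $|f|\le B$. Existing theory takes $\kappa$ exponential in $B$, while simulations have suggested a constant. For every Hölder continuous, compactly supported orthonormal wavelet, we prove an oracle inequality over all resolution levels as soon as $\kappa$ exceeds a multiple of $B^{1-1/q}$. Here $q$ is the least number of zeros that can force a nonnegative function of the wavelet space to vanish on a cell. With $N\ge3$ vanishing moments, the estimator is inconsistent when $\kappa$ is below a multiple of $B^{1-1/\lceil N/2\rceil}$. The two exponents agree under a condition on the filter, which we check for five usual bases. The minimal constant is thus bounded for the Daubechies 2 basis, of order $B^{1/2}$ for Daubechies 3, Daubechies 4 and Symmlet 4, and of order $B^{2/3}$ for Daubechies 5. For spline wavelets of degree at least two it is of order $B$.

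**Keywords and phrases:** Harnack inequality, Hellinger risk, maximum likelihood estimator, minimal penalty, model selection, oracle inequality, Poisson regression, wavelets.

## 1 Introduction

Counts are often recorded on a grid so fine that most of them are zero. The log-likelihood is then far from quadratic, and the Gaussian calibration of penalties may fail. We study this situation for the wavelet procedure of (Leblanc & Letué 2006).

We observe independent Poisson variables $Y_i$ with means $e^{f(x_i)}$, where $x_i=i/n$ and $1\le i\le n=2^J$. Write $h_i=h(x_i)$ and $|h|_\infty=\max_i|h_i|$. The contrast, the Kullback-Leibler loss and the Hellinger loss are

$$\gamma_n(h)=\frac1n\sum_i(e^{h_i}-Y_ih_i),\quad K(f,h)=\mathbb E_f(\gamma_n(h)-\gamma_n(f)),\quad H^2(f,h)=\frac1n\sum_i(e^{f_i/2}-e^{h_i/2})^2 .$$

Given wavelet models $S_m$ of dimension $D_m$, let $\hat f_m$ minimize $\gamma_n$ over the closure of $S_m$ in $[-\infty,\infty)^n$. This extended maximum likelihood estimator always exists. The final estimator is $\hat f=\hat f_{\hat m}$, where

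$$\hat m\in\arg\min_m\big(\gamma_n(\hat f_m)+\mathrm{pen}(m)\big),\qquad \mathrm{pen}(m)=\kappa D_m/n. \tag{1.1}$$

The oracle inequality of (Leblanc & Letué 2006) assumes $|f|_\infty\le B$ and has a factor $e^{|\hat f_m|_\infty+B}$ in the penalty. It also requires dimensions below $\sqrt n$ and a basis that is orthonormal on the design, and it discards the models with $|\hat f_m|_\infty>B$. In their simulations, which use the Haar and Symmlet 4 bases, these authors run (1.1) over all levels. They find the exponential factor unnecessary and settle on $\kappa=1.2$.

Our aim is to find how the smallest valid $\kappa$ depends on $B$. For the Symmlet 4 basis it is of order $\sqrt B$. In general the order depends on the wavelet.

Here is the mechanism. Suppose that each cell of some level holds $\lambda<1$ observations on average. The likelihood can gain about $B$ by putting a narrow peak on an observation. However, orthogonality forces a tail of the scaling function to change sign, so the sharpness of the peaks can only grow by a bounded factor from one cell to the next. A cell with $q$ suitably placed observations allows no sharp peak, and such cells are about $\lambda^{-q}$ apart. The gain per cell is therefore $\lambda\min(B,\lambda^{-q})$, whose maximum is $B^{1-1/q}$.

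Minimal penalties were introduced for Gaussian models in (Birgé & Massart 2007). A minimal threshold for the empirical wavelet coefficients of a Poisson process is given in (Reynaud-Bouret & Rivoirard 2010).

In (Abramovich & Grinshtein 2016), a Kullback-Leibler oracle inequality is proved for generalized linear models of any dimension. The penalty contains the ratio of the extreme variances, which is $e^{2B}$ here. In (Kolaczyk & Nowak 2004), Hellinger bounds are obtained with a penalty of order $\log n$ per parameter. Estimators built from tests, as in (Baraud 2011) and (Baraud & Chen 2020), avoid the likelihood criterion and do not address its calibration.

For logistic regression, (Chardon, Pathak & Zhivotovskiy 2026) show that the log-likelihood ratio in dimension $D\ge3$ has worst-case order $D\log(en/D)$. Their lower bound, like ours, uses polynomials and rare events. The Poisson estimator in one model with Gaussian design is studied in (Lerasle & Roche 2026). To our knowledge, no fractional growth of the minimal penalty has been reported.

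Section 2 gives the properties of wavelets that we need. Section 3 contains the oracle inequality and Section 4 the lower bound. Section 5 treats the usual bases. The proofs are in Section 6, and the technical lemmas in the Appendix.

## 2 Wavelets and nonnegative functions

### 2.1 Orthogonal wavelets on $[0,1]$

Let $\varphi$ be a real scaling function with integral one and orthonormal integer translates. We assume that it is Hölder continuous of order $\alpha\in(0,1]$, vanishes outside $(0,L)$, and satisfies

$$\varphi(x)=\sum_{k=0}^Lp_k\varphi(2x-k),\qquad p_0p_L\neq0 .$$

Let $N\ge1$ be the number of vanishing moments of the wavelet. We use the following facts from (Daubechies 1992). The polynomial $p(z)=\sum p_kz^k$ satisfies

$$p(z)p(1/z)+p(-z)p(-1/z)=4,\qquad p(z)=(1+z)^Nr(z), \tag{2.1}$$

for a polynomial $r(z)=\sum r_kz^k$. The operator $QF=\sum_k\langle F,\varphi(\cdot-k)\rangle\varphi(\cdot-k)$ reproduces the polynomials of degree less than $N$.

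Let $V$ be the space of all series $v=\sum_ka_k\varphi(\cdot-k)$. The periodized space $V_j$ consists of the functions $v(2^j\cdot)$ with $2^j$-periodic coefficients. These spaces are nested and contain the constants.

Let $U$ be the space of restrictions of $V$ to $[0,1]$. It is spanned by the coordinates of $\Phi(t)=(\varphi(t+i))_{0\le i<L}$. As in (Daubechies & Lagarias 1992), we set for $\epsilon\in\{0,1\}$

$$T_\epsilon=(p_{2i-j+\epsilon})_{0\le i,j<L},\qquad R_\epsilon=(r_{2i-j+\epsilon})_{0\le i,j<L-N},$$

so that $\Phi((t+\epsilon)/2)=T_\epsilon\Phi(t)$ on $[0,1]$.

**Lemma 2.1.**

1. *The matrices $T_0,T_1$ are invertible, and they act as $R_0,R_1$ on a common invariant subspace.*
2. *The coordinates of $\Phi$ are linearly independent on every subinterval of $[0,1]$.*
3. *At least one of the tails $\varphi$ and $\varphi(\cdot+L-1)$ takes both signs on $[0,1]$.*

The first two points are classical. For the second, see (Lemarié 1991) and (Meyer 1991). A short proof of the lemma is in the Appendix.

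### 2.2 Blocking sets

A subset of $[0,1]$ is *blocking* if zero is the only nonnegative function of $U$ that vanishes on it. This is the notion of set of uniqueness used in (Bogdan, Bosy & Skalski 2019) to characterize the existence of maximum likelihood estimators; see also (Fienberg & Rinaldo 2012). We define

$$q=\text{the least cardinality of a blocking set},\qquad q_0=\lceil N/2\rceil .$$

**Assumption 1.** *There is a product $R=R_{\epsilon_1}\cdots R_{\epsilon_s}$, containing both $R_0$ and $R_1$, that has no positive eigenvalue and no eigenvalue of modulus $4^{-si}$ with $0\le i<q_0$.*

**Proposition 2.1.** *We have $q_0\le q\le L$. If $\varphi$ is $C^1$, then $q\le\lceil L/2\rceil$. Under Assumption 1, $q=q_0$.*

For the Symmlet 4 basis, $U$ has dimension seven, and yet we shall find that two points suffice.

### 2.3 Notations

The letters $c$ and $C$ denote positive constants that depend only on $\varphi$ and may change from line to line. The *cells* of level $j$ are the intervals $(k2^{-j},(k+1)2^{-j}]$. Each contains $b=n2^{-j}$ design points. When the level is fixed, we rescale so that cells have length one. The $Y_i$ events counted at $x_i$ are called *observations*.

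For $v\in U$, we write $\|v\|$ for the largest modulus of its $L$ coefficients. For $v\in V_j$ and a cell $I$, we write $\|v\|_I$ for this norm of the restriction of $v$ to $I$.

## 3 Wavelet model selection

### 3.1 Wavelet models

**Assumption 2.** *The collection of models is finite, and each model satisfies $S_m\subset V_{j(m)}$ for some level with $2^{j(m)}\le2D_m$.*

This covers the two collections studied in (Leblanc & Letué 2006): the spaces $V_j$, and the spaces obtained by adding to $V_j$ any set of wavelets of level $j$. All dimensions up to $n$ are allowed.

### 3.2 Oracle inequality

Let $B\ge1$ and $0<\delta\le1$. We call a function $g$ *$(B,\delta)$-regular* if both of the following hold:

- $|g_i-g_{i'}|\le1$ whenever $|x_i-x_{i'}|\le\delta$;
- either $\min_ig_i\ge-B$, or $B\ge\log n$.

**Theorem 3.1.** *There is a constant $\kappa_1$, depending only on $\varphi$, with the following property. Let Assumption 2 hold, let $B\ge1$, and let $\kappa\ge\kappa_1B^{1-1/q}$. Then, for every $n$ and every $f$,*

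$$\mathbb E_fH^2(f,\hat f)\le CB^{4+1/\alpha}\min_m\ \inf_{h\in S_m,\,|h|_\infty\le B}\big(K(f,h)+\mathrm{pen}(m)\big). \tag{3.1}$$

*If $f$ is $(B,\delta)$-regular, then*

$$\mathbb E_fH^2(f,\hat f)\le\min_m\ \inf_{h\in S_m}\big(K(f,h)+\mathrm{pen}(m)\big)+\frac{CB^4}{\delta n}. \tag{3.2}$$

*If $|f|_\infty\le B$, the Kullback-Leibler risk of $\max(\hat f,-B)$ satisfies the same bounds multiplied by $2+2B$.*

Assumption 1 is not needed here, so a penalty that is sublinear in $B$ suffices for every $\varphi$. No event is removed from the risk, and all constants are polynomial in $B$. Inequality (3.2) requires no upper bound on $f$.

## 4 Lower bounds on the penalty

In this section the models are $V_0,\dots,V_J$.

**Theorem 4.1.** *Let $N\ge3$. There are positive constants $\kappa_0$ and $B_0$, depending only on $\varphi$, with the following property. If $B\ge B_0$, $n\ge e^{2B}$ and $0\le\kappa\le\kappa_0B^{1-1/q_0}$, then for the constant function $f=-B$,*

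$$\mathbb P_f\big(H^2(f,\hat f)\ge ce^{-2B}\big)\ge1/2 .$$

This $f$ lies in the model of dimension one, and yet the loss does not tend to zero with $n$. Since $K\ge H^2$, the same is true of the Kullback-Leibler loss.

Define the *minimal constant* $\kappa^*(B)$ as the infimum of the $\kappa>0$ for which (3.1) holds for all $n$ and all $|f|_\infty\le B$, with some finite constant $C(B,\kappa)$ in front of the minimum. The two theorems and Proposition 2.1 give our main conclusion.

**Corollary 4.1.** *Let $N\ge3$ and $B\ge B_0$. Then*

$$\kappa_0B^{1-1/\lceil N/2\rceil}\le\kappa^*(B)\le\kappa_1B^{1-1/q}.$$

*Under Assumption 1, $\kappa^*(B)$ is of exact order $B^{1-1/\lceil N/2\rceil}$.*

The theorems also cover the case where no bound on $f$ is known. With $\kappa=\kappa_1(\log n)^{1-1/q}$, inequality (3.2) holds with $B=\log n$, however small the means are. Conversely, let $\kappa\le\kappa_0(\frac14\log n)^{1-1/q_0}$ and let $n$ be large. The risk at $f=-\frac14\log n$ is then at least $cn^{-1/2}$, whereas (3.2) would give $C(\log n)^4/n$. For $N\ge3$, the required penalty is thus of strictly larger order than that of AIC, and of strictly smaller order than that of BIC.

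Sublinear growth relies on having a generator that is both orthonormal and compactly supported. It fails for the spaces of the Battle-Lemarié wavelets.

**Proposition 4.1.** *Let $V_j$ be the space of periodic splines of a fixed degree at least two, with simple knots $k2^{-j}$. Then Theorems 3.1 and 4.1 hold with $B$ in place of $B^{1-1/q}$ and $B^{1-1/q_0}$.*

## 5 A study of the usual bases

### 5.1 Checking Assumption 1

We take $R=R_0R_1$. We must check that $16R$ has no positive eigenvalue, and none of modulus $16^{1-i}$ with $0\le i<q_0$. For $N\le5$, it suffices to exclude the moduli $16$, $1$ and $0.0625$. The matrices have size at most four and are computed from the filters tabulated in (Daubechies 1992, Chapter 6). For instance, for Symmlet 4 the characteristic polynomial of $16R$ is, to three decimals, $z^3+1.422z^2+0.895z+0.105$. Table 1 shows that the assumption holds in all five cases.

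| Basis | $r_0,r_1,\dots$ | Eigenvalues of $16R$ | $q$ | Order of $\kappa^*(B)$ |
|---|---|---|---|---|
| Daubechies 2 | 0.683013, −0.183013 | −2 | 1 | bounded |
| Daubechies 3 | 0.470467, −0.270285, 0.049817 | −1.601, −0.274 | 2 | $B^{1/2}$ |
| Daubechies 4 | 0.325803, −0.292268, 0.106452, −0.014987 | −0.699 ± 0.291i, −0.024 | 2 | $B^{1/2}$ |
| Symmlet 4 | −0.107149, 0.386685, −0.200106, 0.045570 | −0.636 ± 0.548i, −0.149 | 2 | $B^{1/2}$ |
| Daubechies 5 | 0.226419, −0.278151, 0.150894, −0.041379, 0.004717 | −0.480 ± 0.440i, −0.0595, −0.0027 | 3 | $B^{2/3}$ |

Table 1: Rounded filters and eigenvalues. The number in each name is $N$, and "Daubechies" denotes the extremal phase filter.

### 5.2 Conclusion

For the Symmlet 4 basis, the exponential factor in the penalty can be replaced by $\sqrt B$, or by $\sqrt{\log n}$ when $B$ is unknown. In criterion (1.1) it cannot be replaced by anything of smaller order. Our constants are not explicit, so we do not locate the value of $B$ at which $\kappa=1.2$ breaks down.

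We have not checked Assumption 1 beyond Table 1. For any $C^1$ Daubechies or Symmlet basis with $N\ge3$, we have $L=2N-1$, so Corollary 4.1 places $\kappa^*(B)$ between multiples of $B^{1-1/\lceil N/2\rceil}$ and $B^{1-1/N}$.

## 6 Proofs

### 6.1 Proof of the oracle inequality given in Theorem 3.1

Fix a $(B,\delta)$-regular function $g$ and put $\mu_i=e^{g_i}$. For a set $E$, define

$$\Lambda_E(u)=\sum_{x_i\in E}\big(Y_iu_i-\mu_i(e^{u_i}-1)\big).$$

We omit $E$ when it contains the whole design. As in (Barron & Cover 1991), halving the log-likelihood ratio produces the Hellinger loss. Indeed, expanding the square gives

$$Z_j:=n\sup_{h\in V_j}\big(\gamma_n(g)-\gamma_n(h)+H^2(g,h)\big)=2\sup_{h\in V_j}\Lambda\big((h-g)/2\big).$$

The main step is the following proposition, which is proved in Section 6.3.

**Proposition 6.1.** *There are constants $c_0$ and $C_0$ such that, for $\theta=c_0B^{-3}$ and all $j\ge0$,*

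$$\log\mathbb E_ge^{\theta Z_j}\le C_0\theta B^{1-1/q}(2^j+B/\delta).$$

Take $\kappa_1=2C_0+2$ and $Z=\sup_j(Z_j-\kappa2^{j-1})$. Since $\sum_je^{-\theta2^j}\le1/\theta$, we get

$$\theta^{-1}\log\mathbb E_ge^{\theta Z}\le C_0B^2/\delta+\theta^{-1}\log(1/\theta)\le CB^4/\delta. \tag{6.1}$$

The supremum defining $Z_j$ is unchanged if we pass to the closure of $V_j$. Hence Assumption 2 and (1.1) give, for every $m$ and every $h\in S_m$,

$$H^2(g,\hat f)\le \frac Zn+\mathrm{pen}(\hat m)+\gamma_n(\hat f)-\gamma_n(g)\le \frac Zn+\mathrm{pen}(m)+\gamma_n(h)-\gamma_n(g). \tag{6.2}$$

Taking $g=f$ and using (6.1) with Jensen's inequality proves (3.2).

To prove (3.1), let $h\in S_m$ satisfy $|h|_\infty\le B$, and put $j=j(m)$. We claim that $h$ is $(B,\delta)$-regular with $\delta=cB^{-1/\alpha}2^{-j}$. Let $b_0$ be the constant of Lemma 6.1 below. If $n\ge b_02^j$, that lemma bounds the coefficients of $h$ by $CB$, so $|h(x)-h(x')|\le CB(2^j|x-x'|)^\alpha$. Otherwise $\delta<1/n$ for $c$ small, and there is nothing to check.

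We may thus take $g=h$. The entropy inequality and (6.1) give

$$\mathbb E_fZ\le\theta^{-1}\big(nK(f,h)+\log\mathbb E_he^{\theta Z}\big)\le CB^3nK(f,h)+CB^{4+1/\alpha}D_m .$$

Inequality (3.1) follows from (6.2) and from $H^2(f,\hat f)\le2K(f,h)+2H^2(h,\hat f)$.

Finally, let $|f|_\infty\le B$. Truncation at $-B$ does not increase the Hellinger loss, and $\max(\hat f,-B)-f\ge-2B$. Lemma 7.2 gives the last assertion. □

### 6.2 Proof of Proposition 2.1

Any $q_0-1$ points are zeros of a nonzero squared polynomial of degree less than $N$. Hence $q\ge q_0$. By Lemma 2.1, there are $L$ points at which the vectors $\Phi(t)$ form a basis. Hence $q\le L$.

Suppose that $\varphi$ is $C^1$. Two independent functions of $U$ are proportional on no interval, so their Wronskian is nonzero at some $t\in(0,1)$. In any subspace of $U$ of dimension at least two, we can therefore choose $t$ so that the conditions $v(t)=v'(t)=0$ reduce the dimension by two. A nonnegative function vanishing at $t$ satisfies both conditions. Iterating gives $q\le\lceil L/2\rceil$.

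Now let Assumption 1 hold. Let $\sigma$ be the increasing affine map from $[0,1]$ onto the dyadic interval with digits $\epsilon_1,\dots,\epsilon_s$. Its fixed point $t_0$ lies in $(0,1)$, since both digits occur. The operator $\mathcal Av=v\circ\sigma$ on $U$ preserves nonnegativity. Its matrix is the transpose of $T_{\epsilon_1}\cdots T_{\epsilon_s}$, so it is invertible.

For $0\le i<N$, the function $(t-t_0)^i$ is an eigenfunction with eigenvalue $2^{-si}$. By Lemma 2.1, the other $L-N$ eigenvalues are those of $R$. Write $U=\bigoplus_\rho U_\rho$, where $U_\rho$ is the real invariant subspace associated with the eigenvalues of modulus $\rho$. Put $\mathcal E=\{4^{-si}:0\le i<q_0\}$.

*Step 1.* Suppose that $U_\rho$ contains a nonzero nonnegative function. We apply Brouwer's theorem to $v\mapsto\mathcal Av/\int\mathcal Av$ on the compact convex set $\{v\in U_\rho:v\ge0,\ \int v=1\}$. This gives a nonnegative eigenfunction with a positive eigenvalue. By Assumption 1 it is a multiple of some $(t-t_0)^i$, and $i$ is even because $t_0$ is interior. Therefore $\rho\in\mathcal E$. By the condition on moduli, $U_\rho$ is then the line spanned by this even power.

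*Step 2.* Let $w\ne0$ satisfy $w(1)=0$ and $\mathcal A^kw\ge0$ for all $k\in\mathbb Z$. Let $\rho^-$ and $\rho^+$ be the smallest and largest $\rho$ for which $w$ has a nonzero component in $U_\rho$. As $k\to\pm\infty$, the limit points of $\mathcal A^kw/\|\mathcal A^kw\|$ are nonzero nonnegative elements of $U_{\rho^\pm}$. Thus $\rho^\pm\in\mathcal E$. Moreover $\rho^-<\rho^+$, since no power of $t-t_0$ vanishes at $1$.

*Step 3.* We show that $\{\sigma^{lM}(1):1\le l\le q_0\}$ is blocking for large $M$. If not, for infinitely many $M$ there is a nonzero $v_M\ge0$ in $U$ that vanishes on this set. Along a subsequence,

$$w_{l,M}=\mathcal A^{lM}v_M/\|\mathcal A^{lM}v_M\|\longrightarrow w_l,\qquad 1\le l\le q_0 .$$

Each $w_l$ satisfies the hypotheses of Step 2, which gives $\rho_l^-<\rho_l^+$ in $\mathcal E$.

For $l<q_0$, the function $w_{l+1,M}$ is proportional to $\mathcal A^Mw_{l,M}$. Fix a small $\eta>0$. For large $M$, the component of $\mathcal A^Mw_{l,M}$ in $U_{\rho_l^+}$ has norm at least $(\rho_l^+-\eta)^M$. Its component in any $U_\rho$ has norm at most $(\rho+\eta)^M$. So $w_{l+1}$ has no component with $\rho<\rho_l^+$, and

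$$\rho_1^-<\rho_1^+\le\rho_2^-<\rho_2^+\le\dots\le\rho_{q_0}^-<\rho_{q_0}^+ .$$

This gives $q_0+1$ distinct elements of $\mathcal E$, a contradiction. □

### 6.3 Proof of Proposition 6.1

We suppose that the tail $\varphi(\cdot+L-1)$ takes both signs on $[0,1]$. In the other case of Lemma 2.1, left and right are to be exchanged throughout. All expectations are taken under $g$.

#### 6.3.1 A Harnack inequality

**Lemma 6.1.** *There are constants $b_0,\Gamma\ge1$ and disjoint intervals $O_1,\dots,O_q\subset(0,1]$ such that the following holds at every level with $b\ge b_0$.*

1. *In each cell, the copy of each $O_l$ contains at least $b/\Gamma$ design points.*
2. *For each cell $I$ and each $v\in V_j$, we have $\|v\|_I\le\Gamma b^{-1}\sum_{x_i\in I}|v_i|$.*
3. *Let $v\in V_j$ be nonnegative at the design points of $d$ consecutive cells. In the rightmost of these cells, let $y_l$ be a design point in the copy of $O_l$. Then, on each of the $d$ cells,*
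$$\|v\|_I\le\Gamma^d\sum_{l=1}^qv(y_l).$$

*Proof.* Point 2 follows from Lemma 2.1 and the uniform convergence of Riemann sums on the unit sphere of $U$.

Let $\{t_1,\dots,t_q\}$ be blocking, and let $O_l$ be the set of points of $(0,1]$ within $\eta$ of $t_l$. We claim that point 3 holds for $d=1$ when $\eta$ is small and $b_0,\Gamma$ are large. Otherwise there is a sequence of functions of norm one, nonnegative on finer and finer grids, with $y_l\to t_l$ and $\sum_l v(y_l)\to0$. A limit point is nonzero, is nonnegative on $[0,1]$, and vanishes at all the $t_l$. This is impossible. With $\eta$ now fixed, point 1 is clear.

When we move one cell to the left, only one new coefficient appears, namely that of the tail $\varphi(\cdot+L-1)$. For large $b$, this tail is at least $c$ at one design point and at most $-c$ at another. Nonnegativity of $v$ at these two points bounds the modulus of the new coefficient by $C$ times the largest of the others. Point 3 follows by induction. □

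#### 6.3.2 Reduction to groups of cells

Let $\ell$ be the power of two in $[B,2B)$. As $Z_j$ is nondecreasing in $j$, it suffices to prove that

$$\log\mathbb Ee^{\theta Z_j}\le C\theta B^{1-1/q}2^j\qquad\text{when }2^j\ge\ell/\delta .$$

Let $\Delta_i=\sup_{u\in\mathbb R}(Y_iu-\mu_i(e^u-1))$. If $n<b_02^j$, the bound follows from $Z_j\le2\sum_i\Delta_i$ and Lemma 7.1. So let $b\ge b_0$.

Split the cells into *groups* $G$ of $\ell$ consecutive cells. On each group, $g$ varies by at most one. Let $g_G$ be one of its values there, and put

$$\lambda=be^{g_G},\qquad w=(g_G-g)/2,\qquad Z_G=\max\Big(0,\sup_{h\in V_j}\Lambda_G(h+w)\Big).$$

On $G$ we have $|w_i|\le1$ and $\lambda/e\le b\mu_i\le e\lambda$. The $Z_G$ are independent, and $Z_j\le2\sum_GZ_G$ because $V_j$ contains the constants. It remains to prove

$$\log\mathbb Ee^{2\theta Z_G}\le C\theta\ell B^{1-1/q}. \tag{6.3}$$

Suppose that some $\mu_i<e^{-2B}$ in $G$. Then $B\ge\log n$, so $\sum_{x_i\in G}\sqrt{\mu_i}\le C$, and (6.3) follows from Lemma 7.1. We therefore assume that $\mu_i\ge e^{-2B}$ on $G$.

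#### 6.3.3 The likelihood on one cell

For a cell $I\subset G$, put $W_I=\max(0,\sup_{h\in V_j}\Lambda_I(h+w))$.

**Lemma 6.2.** *We have $\mathbb Ee^{cW_I/B}\le C$ and $\mathbb EW_I\le CB\min(1,\lambda)$. If $\lambda\ge1$, there is also an event $\Omega_I$ such that $\mathbb P(\Omega_I^c)\le Ce^{-c\lambda}$ and $\mathbb E(W_I\mathbf 1_{\Omega_I})\le C$.*

*Proof.* Since $W_I\le\sum_{x_i\in I}\Delta_i$, Lemma 7.1 gives

$$\log\mathbb Ee^{tW_I}\le CtB\lambda\qquad\text{for }0<t\le1/(4B). \tag{6.4}$$

This settles the case $\lambda<1$.

Let $\lambda\ge1$, and let $\bar u$ minimize $\sum_{x_i\in I}\mu_i(e^{u_i}-1-u_i)$ over $w+U$. The minimum is at most $C\lambda$, as the choice $u=w$ shows. Since $e^x-1-x\ge|x|-1$, point 2 of Lemma 6.1 gives $|\bar u_i|\le C$. The equations satisfied by the minimizer give, for $v\in U$,

$$\Lambda_I(\bar u+v)-\Lambda_I(\bar u)=\sum_{x_i\in I}(Y_i-\mu_i)v_i-\sum_{x_i\in I}\mu_ie^{\bar u_i}(e^{v_i}-1-v_i).$$

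We use $e^x-1-x\ge x^2/(2+|x|)$ and point 2 again. The right-hand side is then at most

$$\xi\|v\|-c_1\lambda\min(\|v\|,\|v\|^2).$$

Here $\xi$ is the $\ell_1$ norm of $\sum_{x_i\in I}(Y_i-\mu_i)\Phi(t_i)$, and $t_i$ is the position of $x_i$ in its cell.

On $\Omega_I=\{\xi\le c_1\lambda\}$ we obtain $W_I\le\max(0,\Lambda_I(\bar u))+\xi^2/(4c_1\lambda)$. Bernstein's inequality gives $\mathbb P(\xi\ge x)\le Ce^{-cx^2/\lambda}$ for $0\le x\le c_1\lambda$, and $\mathbb Ee^{\Lambda_I(\bar u)}=1$. Hence

$$\mathbb P(\Omega_I^c)\le Ce^{-c\lambda},\qquad \mathbb P(W_I>x,\ \Omega_I)\le Ce^{-cx}\quad(x\ge0).$$

Finally, (6.4) and the Cauchy-Schwarz inequality give $\mathbb E(e^{tW_I}\mathbf 1_{\Omega_I^c})\le Ce^{CtB\lambda-c\lambda}$. This is bounded when $tB$ is a small enough constant. Thus $\mathbb Ee^{cW_I/B}\le C$, which implies $\mathbb EW_I\le CB$. □

#### 6.3.4 The likelihood on one block

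Call a cell *blocked* if it has an observation in the copy of each $O_l$. Cut $G$ after every blocked cell. This yields *blocks*, each ending with its only blocked cell, followed by some *leftover* cells.

**Lemma 6.3.** *If a block $E$ has $d$ cells and $\nu$ observations, then*

$$\sup_{h\in V_j}\Lambda_E(h+w)\le C\nu\big(d+\log\nu+\log_+(1/\lambda)\big)+e\lambda d. \tag{6.5}$$

*Proof.* Let $a$ be the maximum of $h$ over the design points of $E$. Put $v=a-h$ and $\Sigma=\sum_{x_i\in E}Y_iv_i$. By point 3 of Lemma 6.1, $\|v\|_I\le\Gamma^d\Sigma$ on every cell of $E$.

The function $v$ vanishes at a design point of $E$. By Hölder continuity, $v\le1$ at no fewer than $\eta b$ design points of the same cell, where $\eta=(1+C\Gamma^d\Sigma)^{-1/\alpha}$. Therefore

$$\Lambda_E(h+w)\le\nu a-\Sigma+\nu-e^{-3}\eta\lambda e^a+e\lambda d\le\nu\log\frac{e^3\nu}{\eta\lambda}-\Sigma+e\lambda d,$$

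where we maximized over $a$. Now $\log(1/\eta)\le Cd+\alpha^{-1}\log(1+\Sigma)$. We conclude with the inequality $t\log(1+\Sigma)-\Sigma\le t\log t$, applied to $t=\nu/\alpha\ge1$. □

#### 6.3.5 End of the proof

Cells are blocked independently. Each fails to be blocked with probability at most $\pi=1-(1-e^{-c\lambda})^q$. Writing $\lambda_1=\min(1,\lambda)$, we have $1-\pi\ge c\lambda_1^q$. We claim that

$$\mathbb EZ_G\le C\ell\lambda_1^{1-q}. \tag{6.6}$$

To prove this, we take the supremum separately on each block and each leftover cell.

*Leftover cells.* If $I$ is leftover, no cell to its right in $G$ is blocked. The latter event is independent of $W_I$. By Lemma 6.2, the expected contribution of these cells is at most

$$CB\lambda_1\sum_{k\ge0}\pi^k\le C\ell\lambda_1^{1-q}.$$

*Blocks when $\lambda<1$.* Let $\nu_I$ be the number of observations in $I$. Let $d_I$ be two plus the lengths of the runs of unblocked cells immediately to the left and right of $I$. A block containing $I$ has at most $d_I$ cells. The variable $d_I$ is independent of $\nu_I$, and $\mathbb Ed_I\le2/(1-\pi)$.

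In a block, convexity gives $\nu\log\nu\le\nu\log d+\sum_I\nu_I\log_+\nu_I$. So the sum of the bounds (6.5) has expectation at most

$$C\sum_{I\subset G}\mathbb E\Big(1+\nu_I\big(d_I+\log_+\nu_I+\log(1/\lambda)\big)\Big)\le C\ell\lambda^{1-q}.$$

*Blocks when $\lambda\ge1$.* Now $\pi\le e^{-c\lambda}$. The blocks that consist of one cell $I$ for which $\Omega_I$ holds contribute at most $C\ell$ in expectation, by Lemma 6.2. A given run of $d$ cells is a block of any other kind with probability at most $Ce^{-c\lambda d}$. Its bound (6.5) has $L_2$ norm at most $C(\lambda d)^2$. By the Cauchy-Schwarz inequality, these blocks contribute at most

$$C\ell\sum_{d\ge1}(\lambda d)^2e^{-c\lambda d}\le C\ell .$$

This proves (6.6).

We also have $Z_G\le\sum_IW_I$, so $\mathbb EZ_G\le C\ell B\lambda_1$. We use this bound when $\lambda_1\le B^{-1/q}$, and (6.6) otherwise. In both cases,

$$\mathbb EZ_G\le C\ell B^{1-1/q}. \tag{6.7}$$

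By convexity and Lemma 6.2, $\mathbb E\exp(cZ_G/(B\ell))\le C$. Hence $\mathbb E(Z_G^2e^{2\theta Z_G})\le CB^4$ when $c_0$ is small, and

$$\log\mathbb Ee^{2\theta Z_G}\le2\theta\,\mathbb EZ_G+C\theta^2B^4 .$$

Since $\theta B^4\le\ell$, this gives (6.3). □

### 6.4 Proof of the lower bound given in Theorem 4.1

We use the notation $\Lambda$ with $g=f=-B$, and we take $B$ large. Put $k=q_0-1\ge1$, so that $Q$ reproduces the polynomials of degree $2k$. There is a constant $A\ge1$ such that

$$|QF(x)|\le A\sup_{|y-x|\le L}|F(y)| .$$

Fix $\varrho\ge4L$ so large that $\tau=4k/\varrho$ satisfies $A(e^{\tau L}-1)\le1/2$. Let $\ell=\lceil9(2k+1)B/\tau\rceil$. For a small constant $\eta$, choose the level $j$ so that the mean count per cell, $\lambda=be^{-B}$, satisfies

$$\tfrac12\eta B^{-1/q_0}<\lambda\le\eta B^{-1/q_0}.$$

Then $b\le e^B$ and $2^j\ge e^B$. As $B\to\infty$, we have $\lambda\to0$ and $\lambda\ell\to\infty$.

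*Favourable segments.* Consider $\lfloor2^j/\ell\rfloor$ disjoint segments of $\ell$ cells. Identify one of them with $(0,\ell]$, and let $X$ be the multiset of its observations. A *cluster* is a connected component of $\bigcup_{y\in X}[y-\varrho,y+\varrho]$. The segment is *favourable* if:

- every cluster contains at most $k$ points of $X$;
- $|X|\le2\lambda\ell$;
- the *core* $\{|x-\ell/2|\le\ell/8\}$ contains at least $\lambda\ell/8$ observations.

If the first condition fails, some interval of length $2k\varrho$ contains $q_0$ observations. This has probability at most $C\ell\lambda^{q_0}\le C\eta^{q_0}$. The other two conditions hold with probability tending to one. We fix $\eta$ so that each segment is favourable with probability at least $3/4$.

*A nonnegative function vanishing on $X$.* Take a favourable segment, and put $F_0(x)=\exp(\tau(\ell/4-|x-\ell/2|))$. Define a continuous function $F$ on $\mathbb R$ as follows:

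- on each cluster, $F$ is a positive multiple of $\prod_y(x-y)^2$, the product being over the points of $X$ in that cluster;
- on each component of the complement of the clusters, $F$ is a positive multiple of $F_0$;
- near $-\infty$, $F=F_0$.

Crossing a cluster changes $F/F_0$ by a factor that is bounded above and below. Hence

$$e^{-C|X|}\min(1,\mathrm{dist}(x,X))^{2k}F_0(x)\le F(x)\le e^{C|X|}F_0(x),\qquad |X|=o(\ell). \tag{6.8}$$

If $\mathrm{dist}(x,X)\le\varrho-L$, then $F$ is a polynomial of degree at most $2k$ on $[x-L,x+L]$, so $QF(x)=F(x)$. Otherwise this interval stays at distance at least $\varrho/2$ from $X$, and $\log F$ is $\tau$-Lipschitz on it. Since $Q$ reproduces constants, we then have $|QF(x)-F(x)|\le F(x)/2$. Thus

$$QF\ge F/2\ \text{ everywhere},\qquad QF=0\ \text{ on }X .$$

Slowly varying exponential weights were used to build positive elements of $V$ in (Walter & Shen 1998). The construction above also prescribes zeros.

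*Peaks on the observations.* Set

$$u=\frac BA\,Q\mathbf 1_{\{|x-\ell/2|\le\ell/8+L\}}-Q\big(F\mathbf 1_{[L,\ell-L]}\big).$$

This function involves only translates of $\varphi$ supported in the segment, so it defines an element of $V_j$.

The first term is bounded by $B$ in modulus. It equals $B/A$ on the core and vanishes when $|x-\ell/2|\ge\ell/8+2L$. The subtracted term equals $QF$ on $[2L,\ell-2L]$. On the two end intervals of length $2L$, (6.8) gives $|u|\le1$.

Let $x$ be a design point outside $X$ with $|x-\ell/2|\le\ell/8+2L$. Then (6.8) gives

$$QF(x)\ge\tfrac12b^{-2k}e^{\tau\ell/9}\ge\tfrac12e^B\ge B .$$

Consequently $u\le1$ at every design point outside $X$.

On $X$ we have $|u|\le B$, and $u=B/A$ in the core. At the other points of $X$ we have $u=0$, except in four intervals of length $2L$. Each of these intervals contains at most $k$ observations. Therefore

$$\Lambda(u)\ge\frac{B\lambda\ell}{8A}-4kB-|X|-e\lambda\ell\ge\frac{B\lambda\ell}{10A}.$$

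With probability at least $3/4$, there are at least $2^j/(4\ell)$ favourable segments. The corresponding functions $u$ have disjoint supports. Adding them gives

$$\sup_{u\in V_j}\Lambda(u)\ge c_2B\lambda2^j. \tag{6.9}$$

*From the likelihood to the loss.* Choose $\kappa_0=c_2\eta/4$, so that $\kappa\le c_2B\lambda/2$. Since $f\in V_j$, (1.1) and (6.9) give

$$\Lambda(\hat f-f)\ge c_2B\lambda2^j-\kappa2^j\ge\tfrac12c_2Bne^{-B}.$$

On the other hand, $x\le2(e^{x/2}-1)\le e^x-1$ for all $x$. With $\chi^2=\sum_i(Y_i-\mu_i)^2/\mu_i$, this yields

$$\Lambda(\hat f-f)\le2\sum_i(Y_i-\mu_i)\big(e^{(\hat f_i-f_i)/2}-1\big)\le2\chi\sqrt n\,H(f,\hat f).$$

Since $\mathbb E\chi^2=n$, we have $\chi^2\le4n$ with probability at least $3/4$. Hence $H(f,\hat f)\ge c_2Be^{-B}/8$ with probability at least $1/2$. □

### 6.5 Proof of Proposition 4.1

Let $\varphi$ now be the B-spline supported on $[0,L]$, with $L\ge3$. It is Lipschitz, and its $L$ polynomial pieces are linearly independent. So point 2 of Lemma 6.1 and Lemma 6.2 remain valid. They give $\mathbb EZ_G\le C\ell B$ in place of (6.7), and the rest of the proof of Theorem 3.1 is unchanged.

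For the lower bound, choose the level so that $1/2<\lambda\le1$, and use segments of $6L+1$ cells. Call a segment favourable if it contains exactly one observation $y$, located in its central cell. This has probability at least $c$. In the identity

$$(x-y)^2=\sum_i\big((i+L/2-y)^2-L/12\big)\varphi(x-i),$$

keep only the terms with $|i+L/2-y|\le2L$. The resulting spline $v$ equals $(x-y)^2$ for $|x-y|\le L$. It is nonnegative elsewhere, because the B-splines with negative coefficients are supported in $[y-L,y+L]$.

Let $\beta$ be the sum of the B-splines that do not vanish at $y$. Then $u=B(\beta-b^2v)$ is supported in the segment, equals $B$ at $y$, and is nonpositive at the other design points. Thus $\Lambda(u)\ge B-1$. Summing over the favourable segments gives (6.9) with probability at least $3/4$. We conclude as before, with $\kappa_0=c_2/4$. □

## 7 Appendix

### 7.1 Proof of Lemma 2.1

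Identify $\mathbb R^L$ with the polynomials $x(z)$ of degree less than $L$. Then $T_\epsilon x$ lists the coefficients of parity $\epsilon$ of $p(z)x(z)$. If $T_\epsilon x=0$, then $p(z)x(z)=\pm p(-z)x(-z)$. By (2.1) and $p_0\ne0$, the polynomials $p(z)$ and $p(-z)$ are coprime. So $p(-z)$ divides $x(z)$, which forces $x=0$.

If $x=(1-z)^Ny$, then $px=(1-z^2)^Nry$, and so $T_\epsilon x=(1-z)^NR_\epsilon y$. This proves the first point.

Suppose that $v=a^\top\Phi$ vanishes on an interval. By orthonormality, its coefficient on any $\varphi(2^j\cdot-k)$ supported in that interval is zero. Hence, on a small enough dyadic interval near the midpoint, all $L$ coefficients of $v$ at the corresponding level vanish. These coefficients form the vector $a^\top T_{\epsilon_1}\cdots T_{\epsilon_j}$, so $a=0$.

By the second point and continuity, each tail is nonzero on a dense open subset of $[0,1]$, and so is their product. We have $L\ge2$, since $\sum_k\varphi(k)=1$. Orthogonality then gives $\int_0^1\varphi(t)\varphi(t+L-1)\,dt=0$. So the product changes sign, and one of its factors does too. □

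### 7.2 The deviance of one count

**Lemma 7.1.** *Let $Y$ be Poisson with mean $\mu$, and let $\Delta=\sup_u(Yu-\mu(e^u-1))=Y\log(Y/\mu)-Y+\mu$. For $0<t\le1/4$,*

$$\log\mathbb Ee^{t\Delta}\le Ct\min(1,\sqrt\mu).$$

*If $B\ge1$, $\mu\ge e^{-2B}$ and $0<t\le1/(4B)$, then also $\log\mathbb Ee^{t\Delta}\le CtB\mu$.*

*Proof.* We have $\log\mathbb Ee^{t\Delta}\le t\,\mathbb E(\Delta e^{t\Delta})$. Chernoff's bound gives $\mathbb P(\Delta>x)\le2e^{-x}$, which proves both claims when $\mu\ge1$. When $\mu<1$,

$$\mathbb E(\Delta e^{t\Delta})\le2\mu+\sum_{y\ge1}\frac{\mu^y}{y!}\Big(\frac y\mu\Big)^{ty}y\log\frac y\mu\le C\mu^{1-t}\log\frac e\mu ,$$

and both claims follow. □

### 7.3 Comparison of the losses

**Lemma 7.2.** *For every real $u$,*

$$(e^{u/2}-1)^2\le e^u-1-u\le\big(2+\max(0,-u)\big)(e^{u/2}-1)^2 .$$

*Proof.* Put $x=e^{u/2}$. The left inequality is $\log x\le x-1$.

For $x\ge1$, the right inequality reads $x^2-4x+3+2\log x\ge0$. This function vanishes at $1$ and has derivative $2(x-1)^2/x\ge0$.

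For $x\le1$, it reads $-2x(2-x)\log x\le(1-x)(3-x)$. This follows from $-2x\log x\le1-x^2$ and $(1+x)(2-x)\le3-x$. □

## References

Abramovich, F. & Grinshtein, V. (2016), 'Model selection and minimax estimation in generalized linear models', *IEEE Trans. Inform. Theory* **62**, 3721–3730.

Baraud, Y. (2011), 'Estimator selection with respect to Hellinger-type risks', *Probab. Theory Relat. Fields* **151**, 353–401.

Baraud, Y. & Chen, J. (2020), 'Robust estimation of a regression function in exponential families', arXiv:2011.01657.

Barron, A. R. & Cover, T. M. (1991), 'Minimum complexity density estimation', *IEEE Trans. Inform. Theory* **37**, 1034–1054.

Birgé, L. & Massart, P. (2007), 'Minimal penalties for Gaussian model selection', *Probab. Theory Relat. Fields* **138**, 33–73.

Bogdan, K., Bosy, M. & Skalski, T. (2019), 'Maximum likelihood estimation for discrete exponential families and random graphs', arXiv:1911.13143.

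Chardon, H., Pathak, R. & Zhivotovskiy, N. (2026), 'Beyond modern asymptotics for log-likelihood ratios in logistic regression', arXiv:2608.02507.

Daubechies, I. (1992), *Ten Lectures on Wavelets*, SIAM, Philadelphia.

Daubechies, I. & Lagarias, J. C. (1992), 'Two-scale difference equations II. Local regularity, infinite products of matrices and fractals', *SIAM J. Math. Anal.* **23**, 1031–1079.

Fienberg, S. E. & Rinaldo, A. (2012), 'Maximum likelihood estimation in log-linear models', *Annals of Statistics* **40**, 996–1023.

Kolaczyk, E. & Nowak, R. (2004), 'Multiscale likelihood analysis and complexity penalized estimation', *Annals of Statistics* **32**, 500–527.

Leblanc, F. & Letué, F. (2006), Maximum likelihood estimation in Poisson regression via wavelet model selection, Technical Report 0607, IAP Statistics Network (version of 27 April 2006).

Lemarié, P. G. (1991), 'Fonctions à support compact dans les analyses multi-résolutions', *Rev. Mat. Iberoamericana* **7**, 157–182.

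Lerasle, M. & Roche, A. (2026), 'Finite sample behavior of the maximum likelihood estimator in the Poisson model under Gaussian design', arXiv:2609.34757.

Meyer, Y. (1991), 'Ondelettes sur l'intervalle', *Rev. Mat. Iberoamericana* **7**, 115–133.

Reynaud-Bouret, P. & Rivoirard, V. (2010), 'Near optimal thresholding estimation of a Poisson intensity on the real line', *Electronic Journal of Statistics* **4**, 172–238.

Walter, G. G. & Shen, X. (1998), 'Positive estimation with wavelets', *Contemporary Mathematics* **216**, 63–79.
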